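\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\CATE}{\mathrm{CATE}}

\begin{document}

\title{MTE with Instrument-Dependent Non-Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a population in which some individuals ignore the instruments when choosing treatment, and in which their share is an unknown function of the instruments. Mart\'inez-Iriarte and Spini (2022) study the responders' average treatment effect under full support when that share is constant. We correct their formula and show that constancy is not needed. Under a rank condition and an overlap condition, the effect is point identified as soon as the share varies along one level set of the responders' propensity score. This holds although neither function is known and the Marginal Treatment Effect (MTE) curve is in general not identified. Up to regularity conditions, such variation is also necessary when the share is unrestricted. The result extends to an unknown finite number of latent types.
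\end{abstract}

\noindent\textbf{Keywords}: Marginal Treatment Effects, Non-Response, Invalid Instruments, Finite Mixtures.

\section{Introduction}

The marginal treatment effect framework of \citet{HV} builds average effects from the way outcomes move with the propensity score. It presumes that everyone follows the same threshold-crossing rule. \citet{MS}, henceforth MS, add a latent group of non-responders whose choices do not involve the instruments. Their main theorem says that the responders' conditional average treatment effect (CATE) can still be recovered if the responders' propensity score has full support. It rests on \emph{type independence}: the share of non-responders is the same at every value of the instruments.

In this paper we remove that assumption. It is a demanding one. A large subsidy is more likely to be noticed than a small one, and attentive households may live where subsidies are generous. Once the share of non-responders moves with the instruments, the instruments can be correlated with potential outcomes. Local instrumental variables may then report an effect when every individual effect is zero.

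There are three main results. Theorem \ref{thm:main} identifies the responders' CATE, and the marginal distributions of their potential outcomes, when the share of non-responders is an unknown continuous function. The key requirement is that the share differs at two instrument values with the same responder propensity score. The researcher need not know these values, and no instrument has to be excluded from either function. The reason is geometric: the observed distributions lie on a cone whose vertex is the distribution of the non-responders, and a curved cone has only one vertex. Theorem \ref{thm:nec} is a converse: identification fails when the share is an unknown function of the propensity score. Theorem \ref{thm:many} allows unknown numbers of responder and non-responder types, all with instrument-dependent shares.

The benchmark itself needs a correction. In the non-response model, the integral in Theorem 1 of MS equals the CATE multiplied by the share of responders (Lemma \ref{lem:const}). Their identification conclusion survives, and it is the corrected statement that we extend.

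The closest earlier result is due to \citet{Ked}. With a binary instrument correlated with compliance types, he uses a second variable to bound the compliers' outcome distributions, and obtains point identification under tail restrictions. \citet{HKS} study, more generally, the partial identification of mixtures whose weights are shifted by an observed variable. We borrow from these papers the idea of exploiting variation in the weights. We obtain point identification without tail restrictions, even for binary outcomes. The models are not nested, since we keep the restriction of MS that a non-responder type has a fixed treatment rate.

\citet{HY} identify group-specific MTE curves with a known number of groups and an instrument specific to each. They take shares and propensity scores from a first stage, which they identify for probit mixtures. \citet{GH}, \citet{LS} and \citet{Goff} allow richer choice behavior with instruments that are independent of the latent heterogeneity. Recent work that relaxes this independence, such as \citet{DMP} and \citet{Pic}, delivers bounds, as do \citet{ABK} and \citet{Pos} for a misclassified treatment. Attention that varies with observables also appears in the demand models of \citet{AA}.

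Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the identification theorem and its converse. Section \ref{sec:bounds} gives the identified set without full support, Section \ref{sec:many} treats several types, and Section \ref{sec:conc} concludes.

\section{Non-response and MTE}\label{sec:model}

\subsection{The Model}

All statements are conditional on covariates $X=x$, which we drop from the notation. The instruments $Z$ take values in a connected open set $\cZ\subseteq\R^K$, every nonempty open subset of which has positive probability. The latent type is $S=1$ for a responder and $S=0$ for a non-responder. We observe $(Y,D^*,Z)$, where
\[
Y=Y(D^*),\qquad D^*=S\cdot\one\{U\le P(Z)\}+(1-S)\cdot\tilde D .
\]
With the usual normalization, $U$ is uniform on $(0,1)$ given $S=1$, so $P$ is the responders' propensity score. Potential outcomes are integrable. Define
\[
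\delta(z)=\Pr(S=0\mid Z=z),\qquad \tilde P=\Pr(\tilde D=1\mid S=0),\qquad \theta_d=\E[Y(d)\mid S=1].
\]
The parameter of interest is $\CATE=\theta_1-\theta_0$.

\begin{assumption}\label{a:exog}\textbf{Exogeneity within Type.}
$(Y(0),Y(1),U,\tilde D)\perp Z\mid S$.
\end{assumption}

The independence conditions of MS, read jointly as their proofs require, are Assumption \ref{a:exog} together with a constant $\delta$. Assumption \ref{a:exog} alone lets the type be a confounder, related both to the instruments and to the outcomes. It also lets attention be triggered by the instruments and an independent shock. It does not in general cover attention driven jointly by the instruments and the individual gain.

\begin{assumption}\label{a:reg}\textbf{Regularity.}
The function $\delta:\cZ\to[0,1)$ is continuous. Moreover $P=F\circ\mu$, where $\mu:\cZ\to\R$ is $C^1$ with nonvanishing gradient and connected level sets, and $F$ is continuous and strictly increasing on $\mu(\cZ)$.
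\end{assumption}

The functions $\delta$, $F$ and $\mu$ are unknown. A nonconstant linear index on a convex set is one admissible $\mu$. Under Assumption \ref{a:reg}, $P$ is an open map and $\cP=P(\cZ)$ is an open interval.

\begin{assumption}\label{a:full}\textbf{Full Support.}
The closure of $\cP$ is $[0,1]$.
\end{assumption}

We work with three distributions on the pairs $(y,d)\in\R\times\{0,1\}$:
\begin{align*}
L_z&:\ \text{law of }(Y,D^*)\text{ given }Z=z, &&\textbf{(Observed)}\\
\Gamma_p&:\ \text{law of }\bigl(Y(\one\{U\le p\}),\one\{U\le p\}\bigr)\text{ given }S=1, &&\textbf{(Responders)}\\
Q&:\ \text{law of }(Y(\tilde D),\tilde D)\text{ given }S=0. &&\textbf{(Non-responders)}
\end{align*}
If there are no non-responders, $Q$ is arbitrary. For a signed measure $G$, write $G[g]=\int g\,dG$, and write $G^1$ and $G^0$ for its treated and untreated parts. The curve $p\mapsto\Gamma_p$ is Lipschitz on $[0,1]$ in total variation. Its endpoints $\Gamma_0$ and $\Gamma_1$ are the responders' distributions of $(Y(0),0)$ and $(Y(1),1)$. Put $\Delta_p=\Gamma_p-Q$.

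\begin{lemma}\label{lem:cone}
Under Assumption \ref{a:exog},
\begin{equation}\label{eq:cone}
L_z=Q+(1-\delta(z))\,\Delta_{P(z)}.
\end{equation}
\end{lemma}

\begin{proof}
Given $Z=z$, the law of $(Y,D^*)$ is $\Gamma_{P(z)}$ when $S=1$ and $Q$ when $S=0$. These events have probabilities $1-\delta(z)$ and $\delta(z)$.
\end{proof}

A \emph{structure} consists of $\delta$, $P$ and the distributions of the latent variables within each type. Two structures are \emph{equivalent} if they generate the same law of $(Y,D^*,Z)$. Under Assumption \ref{a:reg} the right side of \eqref{eq:cone} is continuous, so equivalence means that it agrees at every $z\in\cZ$. Primes always refer to a second structure, and a dot denotes a derivative in $p$.

\subsection{The Pseudo-MTE Curve}

Let $\MTE(u)=\E[Y(1)-Y(0)\mid S=1,U=u]$ and $H(p)=\Gamma_p[y]=\theta_0+\int_0^p\MTE(u)\,du$. Let $P^*(z)=L_z[d]$, $m(z)=L_z[y]$ and $\tilde y=Q[y]$. Lemma \ref{lem:cone} gives
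\begin{equation}\label{eq:means}
P^*(z)-\tilde P=(1-\delta(z))(P(z)-\tilde P),\qquad
m(z)-\tilde y=(1-\delta(z))(H(P(z))-\tilde y).
\end{equation}
MS define the pseudo-MTE curve as $\MTE^*(u)=\partial\,\E[Y\mid P^*(Z)=u]/\partial u$. Let $\underline p^*$ and $\overline p^*$ be the infimum and supremum of $P^*$.

\begin{lemma}\label{lem:const}
Let Assumptions \ref{a:exog} and \ref{a:full} hold, and let $\delta<1$ be constant. Then
\begin{equation}\label{eq:const}
\int_{\underline p^*}^{\overline p^*}\MTE^*(u)\,du=(1-\delta)\,\CATE
\qquad\text{and}\qquad \overline p^*-\underline p^*=1-\delta .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:means}, $\underline p^*=\delta\tilde P$, $\overline p^*=\delta\tilde P+1-\delta$, and
\[
\E[Y\mid P^*(Z)=u]=\delta\tilde y+(1-\delta)H\Bigl(\frac{u-\delta\tilde P}{1-\delta}\Bigr).
\]
This function is absolutely continuous, with total increment $(1-\delta)(H(1)-H(0))$.
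\end{proof}

\begin{remark}
Theorem 1 of MS omits the factor $1-\delta$. If $Y(d)=d$, then $\MTE^*\equiv1$ and the integral is $1-\delta$, while $\CATE=1$. The discrepancy arises in their Lemma 2, which differentiates $\E[Y\mid P(Z)=p]$ as if it were conditional on $S=1$. Their formula is correct in their alternative reading, where $D^*$ is a randomly misreported treatment. Under non-response, the CATE is the ratio of the two quantities in \eqref{eq:const}. This is the Wald ratio between the extremes of the propensity score, as in \citet{Fro}.
\end{remark}

When $\delta$ varies, the corrected formula fails too.

\begin{example}\label{ex:zero}
Let $\cZ=(0,1)^2$, $P(z)=z_1$, $\delta(z)=z_1(1+z_2)/4$ and $\tilde P=1/2$. Let $Y(1)=Y(0)$ for everyone. This common outcome is Bernoulli$(U)$ for responders and $0$ for non-responders, so $m=(1-\delta)/2$. The infimum $\underline p^*=0$ is approached as $z_1\to0$, where $m\to1/2$. The supremum $\overline p^*=7/8$ is approached as $z\to(1,0)$, where $m\to3/8$. The Wald ratio is $-1/7$, although treatment affects no one.
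\end{example}

\section{De-biasing without type independence}\label{sec:main}

The following conditions take the place of a constant $\delta$.

\begin{assumption}\label{a:var}\textbf{Variation, Rank and Overlap.}
\begin{enumerate}
\item There are $z,\bar z\in\cZ$ with $P(z)=P(\bar z)$ and $\delta(z)\ne\delta(\bar z)$.
\item On every nonempty open subinterval of $\cP$, the measures $\Delta_p$ span a space of dimension at least three.
\item $0<\tilde P<1$.
\end{enumerate}
\end{assumption}

Part 1 says that $\delta$ is not a function of $P$, and it requires $K\ge2$. Part 2 says that no arc of $\Gamma$ lies in a plane through $Q$. It requires some selection on outcome levels or gains, but not heterogeneous effects. It holds in Example \ref{ex:zero}, where the outcome is binary and
\[
\Delta_p[(d,\,yd,\,y(1-d))]=\bigl(p-\tfrac12,\ \tfrac12p^2,\ \tfrac12(1-p^2)\bigr).
\]
It also holds, for every $Q$, in the normal selection model $Y(1)=a+b\,\Phi^{-1}(U)+\varepsilon$ with $b\neq0$ and $\varepsilon$ normal and independent of $U$. There $\dot\Gamma_p[d\,e^{ity}]$ is a nonzero multiple of $e^{itb\Phi^{-1}(p)}$. These functions of $p$ are linearly independent for distinct $t$, so the span is infinite dimensional.

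The next lemma is the core of the argument. It does not use full support, and it does not impose Assumption \ref{a:var} on the competing structure.

\begin{lemma}\label{lem:vertex}
Let two equivalent structures satisfy Assumptions \ref{a:exog} and \ref{a:reg}, and let the first satisfy Assumptions \ref{a:var}.1 and \ref{a:var}.2. Then $Q'=Q$. Moreover, there are a monotone homeomorphism $\phi:\cP\to\cP'$ and a continuous $\lambda:\cP\to(0,\infty)$ such that
\begin{equation}\label{eq:radial}
P'=\phi(P),\qquad 1-\delta'=\frac{1-\delta}{\lambda(P)},\qquad \Gamma'_{\phi(p)}=Q+\lambda(p)\Delta_p .
\end{equation}
If $\tilde P\in\cP$, then $\phi$ is increasing.
\end{lemma}

\begin{proof}
\emph{Step 1: the range of $(P,1-\delta)$ contains a rectangle.}
Take $z,\bar z$ from Assumption \ref{a:var}.1, labeled so that $1-\delta(z)<s_1<s_2<1-\delta(\bar z)$ for some $s_1,s_2$. These inequalities persist on neighborhoods of $z$ and $\bar z$. Since $P$ is open, the images of both neighborhoods contain an open interval $I$ around $P(z)$. For $p\in I$, the level set $\{P=p\}$ is connected and meets both neighborhoods. By the intermediate value theorem, the range contains $I\times(s_1,s_2)$.

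\emph{Step 2: the vertex is unique.}
Suppose that $W=Q-Q'\ne0$. By \eqref{eq:cone}, for each $(p,s)\in I\times(s_1,s_2)$ the measure $W+s\Delta_p$ is a positive multiple of $\Gamma'_v-Q'$ for some $v$. Fix a bounded measurable $g=(g_1,g_2,g_3)$. The locally Lipschitz map
\[
\Psi(r,s,p)=r\bigl(W[g]+s\Delta_p[g]\bigr),\qquad r>0,\ s\in(s_1,s_2),\ p\in I,
\]
therefore takes values in $\{a(\Gamma'_v-Q')[g]:a>0,\ v\in[0,1]\}$. This set is a locally Lipschitz image of a subset of $\R^2$, so it is Lebesgue null in $\R^3$. By the area formula \citep[Section 3.3]{EG}, a locally Lipschitz map from an open subset of $\R^3$ into a null subset of $\R^3$ has zero Jacobian almost everywhere. The Jacobian of $\Psi$ is $r^2s$ times the determinant below. Hence
\begin{equation}\label{eq:det}
\det\bigl(W[g],\ \Delta_p[g],\ \dot\Delta_p[g]\bigr)=0\quad\text{for almost every }p\in I .
\end{equation}

By Assumption \ref{a:var}.2, there is $p_0\in I$ such that $\Delta_{p_0}$ is not a multiple of $W$. Choose $g_1,g_2$ with $W[g_1]=1$, $W[g_2]=0$ and $\Delta_{p_0}[g_2]=1$. Shrink $I$ around $p_0$ so that $\Delta_p[g_2]\ne0$ on $I$. For any $g_3$ with $W[g_3]=0$, equation \eqref{eq:det} says that the locally Lipschitz function $\Delta_p[g_3]/\Delta_p[g_2]$ has zero derivative almost everywhere. It is therefore constant on $I$. Thus $\Delta_p-\Delta_p[g_2]\,\Delta_{p_0}$ vanishes on the kernel of $W$, so it is a multiple of $W$. All $\Delta_p$ with $p\in I$ then lie in the span of $W$ and $\Delta_{p_0}$, contrary to Assumption \ref{a:var}.2. Hence $Q'=Q$.

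\emph{Step 3: the level sets agree.}
We now have
\begin{equation}\label{eq:rays}
(1-\delta(z))\,\Delta_{P(z)}=(1-\delta'(z))\,(\Gamma'_{P'(z)}-Q).
\end{equation}
Suppose $\nabla\mu$ and $\nabla\mu'$ were linearly independent at some point. Then $P$ would cover an open interval along a level set of $\mu'$. By \eqref{eq:rays}, the corresponding $\Delta_p$ would be multiples of one measure, contrary to Assumption \ref{a:var}.2. So the gradients are parallel everywhere, and $\mu'$ is constant on each connected level set of $\mu$. Thus $\mu'$ is a $C^1$ function of $\mu$ with nonvanishing derivative. This gives $\phi$.

By \eqref{eq:rays}, the continuous function $(1-\delta)/(1-\delta')$ is constant on $\{P=p\}$ whenever $\Delta_p\neq0$. Such $p$ are dense and $P$ is open, so it is constant on every level set and defines a continuous $\lambda$. This proves \eqref{eq:radial}. Integrating $d$ in the last equation of \eqref{eq:radial} gives
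\begin{equation}\label{eq:phi}
\phi(p)-\tilde P=\lambda(p)\,(p-\tilde P).
\end{equation}
If $\tilde P\in\cP$, then $\phi(p)-\tilde P$ passes from negative to positive, so $\phi$ is increasing.
\end{proof}

The data thus reveal the ray from $Q$ on which each $\Gamma_p$ lies. Full support fixes the position of the two endpoints on their rays, because their treatment rates must be zero and one.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:exog}--\ref{a:var} hold. Every equivalent structure satisfying Assumptions \ref{a:exog}--\ref{a:full} has the same $Q$, the same ordering of instrument values by $P$, and the same marginal distributions of $Y(0)$ and $Y(1)$ among responders. In particular, the CATE is identified, and
\begin{equation}\label{eq:formula}
\CATE=(1-\tilde P)\lim_{P(z)\to1}\frac{m(z)-\tilde y}{P^*(z)-\tilde P}
\;+\;\tilde P\lim_{P(z)\to0}\frac{m(z)-\tilde y}{P^*(z)-\tilde P}.
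\end{equation}
\end{theorem}

\begin{proof}
Here $\cP=\cP'=(0,1)$ and $\tilde P\in\cP$. By Lemma \ref{lem:vertex}, $Q'=Q$ and $\phi$ is an increasing homeomorphism of $(0,1)$. So the ordering is identified, as are the sequences along which $P(z)$ tends to $0$ or $1$. Since $0<\tilde P<1$, equation \eqref{eq:phi} gives $\lambda(p)\to1$ at both ends. Taking limits in \eqref{eq:radial} yields $\Gamma'_0=\Gamma_0$ and $\Gamma'_1=\Gamma_1$.

By \eqref{eq:means}, the ratio in \eqref{eq:formula} equals $w(P(z))$, where
\[
w(p)=\frac{H(p)-\tilde y}{p-\tilde P}.
\]
Its two limits are $(\theta_1-\tilde y)/(1-\tilde P)$ and $(\tilde y-\theta_0)/\tilde P$, which proves \eqref{eq:formula}.
\end{proof}

Formula \eqref{eq:formula} averages two Wald ratios, each taken relative to the non-responders. The factor $1-\delta(z)$ cancels from both, so it never has to be recovered. In Example \ref{ex:zero}, $w(p)=1/(2p-1)$ and the formula returns the correct value, zero.

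\begin{corollary}
The CATE is identified in the class of structures that satisfy Assumptions \ref{a:exog}--\ref{a:full} and either type independence or Assumption \ref{a:var}.
\end{corollary}

\begin{proof}
Take two equivalent structures in the class. If one satisfies Assumption \ref{a:var}, apply Theorem \ref{thm:main}. Otherwise apply Lemma \ref{lem:const} to both.
\end{proof}

\begin{remark}
With more smoothness, $\tilde P$ and $\tilde y$ have a closed form. Let $g=(d,yd,y(1-d))$ and $\ell(z)=L_z[g]$. Suppose that $\delta$, $P$ and $\Delta_p[g]$ are $C^1$, and that the vectors $\Delta_p[g]$ span $\R^3$ on every interval. Let $B\subset\cZ$ be a closed ball on which $\partial(\delta,P)/\partial(z_1,z_2)$ is nonsingular. On $B$, the observed vector $n=\partial_1\ell\times\partial_2\ell$ is a nonzero scalar times $\Delta_P[g]\times\dot\Delta_P[g]$. Hence $n^\top(\ell-Q[g])=0$, and
\[
Q[g]=\Bigl(\int_B nn^\top dz\Bigr)^{-1}\int_B nn^\top\ell\,dz .
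\]
The matrix is invertible: a nonzero null vector would satisfy \eqref{eq:det} in place of $W[g]$, which the argument of Step 2 rules out.
\end{remark}

To prove a converse we must construct structures. Call a family $(G_p)_{p\in\cP}$ of probability measures a \emph{Roy curve} if $G^1_p$ is nondecreasing, $G^0_p$ is nonincreasing, $G_p[d]$ is continuous and strictly increasing, and $G_p[|y|]$ is bounded. The monotonicity conditions are the familiar testable implications of the selection model \citep{HV,Kit}. The next assumption keeps them slack, and is used only for negative results.

\begin{assumption}\label{a:dens}\textbf{Bounded Densities.}
There are a probability measure $\nu$ and $c>0$ such that the laws of $Y(d)$ given $(S=1,U=u)$, and of $Y$ given $(S=0,\tilde D=d)$ when defined, have $\nu$-densities with values in $[c,1/c]$.
\end{assumption}

\begin{lemma}\label{lem:roy}
(i) Let $G$ be a Roy curve and $\phi(p)=G_p[d]$. There is a responder distribution with $\Gamma'_{\phi(p)}=G_p$. Its laws of $Y(1)$ on $\{U\ge\sup\phi\}$ and of $Y(0)$ on $\{U\le\inf\phi\}$ can be chosen freely.

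(ii) Let Assumptions \ref{a:full} and \ref{a:dens} hold. Let $(G_p)_{p\in[0,1]}$ be signed measures of mass one with $G^1_0=G^0_1=0$. Suppose the $\nu$-densities of $G^d_p-\Gamma^d_p$ are $(c/2)$-Lipschitz in $p$. Then $G$ is a Roy curve, and $G_p[d]$ runs from $0$ to $1$.
\end{lemma}

\begin{proof}
(i) For $u$ in the range of $\phi$, set $\Pr(Y(1)\in\cdot\,,U\le u)=G^1_{\phi^{-1}(u)}$. The increments are nonnegative and have mass equal to the increments of $u$. They therefore define the law of $(Y(1),U)$ on that range, with $U$ uniform. On $\{U\le\inf\phi\}$, give $Y(1)$ the normalized lower limit of $G^1_p$. Treat $Y(0)$ symmetrically, and make the two outcomes independent given $U$.

(ii) The density of $G^1_p$ starts at zero and increases at rate at least $c/2$. That of $G^0_p$ decreases at rate at least $c/2$ and ends at zero. Both are therefore nonnegative. They are also bounded, and $\nu$ has a finite first moment.
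\end{proof}

Write $\tilde y_d=\E[Y\mid S=0,\tilde D=d]$.

\begin{theorem}\label{thm:nec}
Let Assumptions \ref{a:exog}--\ref{a:full} and \ref{a:dens} hold, with $0<\tilde P<1$ and $(\theta_0,\theta_1)\ne(\tilde y_0,\tilde y_1)$. Suppose that $\delta=h(P)$ for a Lipschitz $h:[0,1]\to(0,1)$. Then the CATEs of the equivalent structures satisfying Assumptions \ref{a:exog}--\ref{a:full} contain a nondegenerate interval.
\end{theorem}

\begin{proof}
For small $|\eta|$, let $Q_\eta$ have treatment rate $\tilde P+\eta$ and the same conditional outcome laws as $Q$. Define
\[
h_\eta(p)=h(p)\Bigl\{\frac{(1-p)\tilde P}{\tilde P+\eta}+\frac{p(1-\tilde P)}{1-\tilde P-\eta}\Bigr\},\qquad
G_p=\frac{(1-h(p))\Gamma_p+h(p)Q-h_\eta(p)Q_\eta}{1-h_\eta(p)} .
\]
Then $h_\eta$ takes values in $(0,1)$, $G_p$ has mass one, and $G^1_0=G^0_1=0$. The densities of $G_p-\Gamma_p$ have Lipschitz constant $O(|\eta|)$ in $p$, uniformly in $y$. By Lemma \ref{lem:roy}, $G$ is generated by responders with full support. Combined with non-responders of law $Q_\eta$ and share $h_\eta(P)$, they reproduce $L_z$.

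Integrating $(y-\tilde y_1)d$ against $G_1$ and $(y-\tilde y_0)(1-d)$ against $G_0$ shows that the new CATE is
\[
\tilde y_1-\tilde y_0+\frac{1-h(1)}{1-h_\eta(1)}(\theta_1-\tilde y_1)-\frac{1-h(0)}{1-h_\eta(0)}(\theta_0-\tilde y_0).
\]
As rational functions of $\eta$, the two fractions have one pole each, at $(1-h(1))(1-\tilde P)>0$ and at $-(1-h(0))\tilde P<0$. At least one has a nonzero coefficient. The expression is thus continuous and nonconstant near $\eta=0$.
\end{proof}

Theorem \ref{thm:nec} includes constant $h$. In the setting of MS, identification therefore depends on knowing that $\delta$ is constant. Under Assumption \ref{a:var}, no such knowledge is needed.

\begin{remark}
Overlap cannot be dropped. Let $\tilde P=0$, and let Assumptions \ref{a:exog}--\ref{a:full} and \ref{a:dens} hold. For small $\eta>0$, put $\lambda(p)=1+\eta(1-p)$ in \eqref{eq:radial}. By Lemma \ref{lem:roy}, this is an equivalent structure with full support. It has $\theta_1'=\theta_1$ and $\theta_0'=\theta_0+\eta(\theta_0-\tilde y_0)$.
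\end{remark}

\begin{remark}
The rank cannot be lowered to two. Let $Y(1)=0$, and let the responders' $Y(0)$ be Bernoulli$(\theta)$ independently of $U$. Describe a law by the masses it puts on $(y,d)=(1,0)$ and $(0,0)$. Then $\Gamma_p=(1-p)(\theta,1-\theta)$, and we take $Q=(q,0)$. Consider $(\theta,q)=(\frac12,\frac12)$ and $(\frac14,\frac34)$. Let $\cZ$ be the interior of the intersection of the two triangles with vertices $\Gamma_0,\Gamma_1,Q$. In each case, define $\delta$ and $P$ by $z=(1-\delta)\Gamma_P+\delta Q$. The level sets of $P$ are segments along which $\delta$ varies. Also $P\to1$ at $(\frac14,0)$ and $P\to0$ at $(\frac12,\frac38)$. Both structures have $L_z=z$ and satisfy Assumptions \ref{a:exog}--\ref{a:var} with rank two in place of three. Their CATEs are $-\frac12$ and $-\frac14$.
\end{remark}

\section{Bounds without full support}\label{sec:bounds}

Lemma \ref{lem:vertex} leaves one function $\lambda$ undetermined. We now find its exact range. Fix any structure that fits the data, with $\cP=(\underline p,\overline p)$. Let $\Lambda$ be the set of continuous $\lambda$ such that
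\[
\lambda(P(z))\ge1-\delta(z)\ \text{ for all }z,\qquad
G^\lambda_p:=Q+\lambda(p)\Delta_p\ \text{ is a Roy curve}.
\]
This set is convex. Let $\underline G^\lambda$ and $\overline G^\lambda$ be the limits of $G^\lambda_p$ at $\underline p$ and $\overline p$, which exist by monotonicity. We assume $\tilde P\in\cP$. By \eqref{eq:means}, this says that the identified function $P^*-\tilde P$ changes sign.

\begin{proposition}\label{prop:set}
Let Assumptions \ref{a:exog}, \ref{a:reg} and \ref{a:var} hold, with $\tilde P\in\cP$. The equivalent structures satisfying Assumptions \ref{a:exog} and \ref{a:reg} are exactly those with $Q'=Q$ that satisfy \eqref{eq:radial} for some $\lambda\in\Lambda$. If outcomes are known to lie in $[0,1]$, the identified set for the CATE is the interval
\[
\bigcup_{\lambda\in\Lambda}\Bigl[\,b(\lambda)-\underline G^\lambda[d],\ \ b(\lambda)+\overline G^\lambda[1-d]\,\Bigr],
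\qquad b(\lambda)=\overline G^\lambda[yd]-\underline G^\lambda[y(1-d)].
\]
\end{proposition}

\begin{proof}
Necessity follows from Lemma \ref{lem:vertex} and $\delta'\ge0$. For sufficiency, apply Lemma \ref{lem:roy}(i) to $G^\lambda$ and define $P'$ and $\delta'$ by \eqref{eq:radial}. This leaves \eqref{eq:cone} unchanged. Given $\lambda$, the undetermined parts of the CATE are $Y(1)$ on a mass $\overline G^\lambda[1-d]$ of responders and $Y(0)$ on a mass $\underline G^\lambda[d]$. Both can be set anywhere in $[0,1]$. The union is an interval because $\Lambda$ is convex and the endpoints are affine in $\lambda$.
\end{proof}

Under type independence, full support identifies the MTE curve together with the CATE. Here the two separate.

\begin{corollary}\label{cor:mte}
Let Assumptions \ref{a:exog}--\ref{a:dens} hold. Unless it is almost everywhere constant on each side of $\tilde P$, the MTE curve is not identified among structures satisfying Assumptions \ref{a:exog}--\ref{a:full}.
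\end{corollary}

\begin{proof}
By Lemma \ref{lem:roy}(ii), $\lambda(p)=1+\eta p(1-p)$ belongs to $\Lambda$ and preserves full support for all small $\eta>0$. By \eqref{eq:radial}, the new structure has $w'(\phi(p))=w(p)$. Suppose its MTE curve is always the original one. Since $\theta_0'=\theta_0$, we then have $w'=w$, and so
\[
w\bigl(p+\eta p(1-p)(p-\tilde P)\bigr)=w(p)
\]
for all $p\neq\tilde P$ and small $\eta>0$. On each side of $\tilde P$, the locally Lipschitz function $w$ thus has zero derivative wherever it is differentiable. So $w$ is constant and $H$ is affine on each side.
\end{proof}

\begin{remark}
Further information can restore point identification without full support. If the infimum of $\delta$ is known to be zero on every level set of $P$, then \eqref{eq:radial} forces $\lambda\equiv1$, which identifies $\delta$, $P$ and the MTE curve on $\cP$. If instead $(S,\tilde D)$ is known to be independent of the potential outcomes, then $\CATE=\tilde y_1-\tilde y_0$. Lemma \ref{lem:vertex} identifies this difference however short $\cP$ is.
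\end{remark}

\section{Non-response with several latent types}\label{sec:many}

Let $K\ge2$, and let $S$ range over $J\ge1$ responder types and $M\ge0$ non-responder types. Both numbers are finite and unknown. Responder type $j$ has share $\pi_j(z)$, propensity score $P_j=F_j\circ\mu_j$ and curve $\Gamma_{j,p}$. It may ignore some instruments, or react to one in the opposite direction from other types. Non-responder type $i$ has share $\delta_i(z)$ and law $Q_i$. The overall treatment rate of non-responders can now vary with $z$.

\begin{assumption}\label{a:many}\textbf{Several Types.}
Assumption \ref{a:exog} holds, and each $P_j$ is as in Assumptions \ref{a:reg} and \ref{a:full}. In addition:
\begin{enumerate}
\item The shares are positive and $C^\infty$. The $\mu_j$ are $C^\infty$, with gradients that are pairwise linearly independent at every point.
\item For each $j$, the measures $\Gamma_{j,p}$ span an infinite-dimensional space on every nonempty open interval.
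\item For each $d$, the measures $Q^d_1,\dots,Q^d_M$ are linearly independent. If $M\ge2$, no $\Gamma_{j,0}$ lies in the span of $Q^0_1,\dots,Q^0_M$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:cancel}\textbf{No Cancellation.}
If constants $c_i$ and continuous functions $R_j$ satisfy
\begin{equation}\label{eq:cancel}
\sum_{i=1}^M c_i\,\delta_i(z)+\sum_{j=1}^J\pi_j(z)\,R_j(\mu_j(z))=0\quad\text{on }\cZ,
\end{equation}
then every term of the sum is identically zero.
\end{assumption}

For $J=M=1$, Assumption \ref{a:many}.3 reduces to overlap and Assumption \ref{a:cancel} to Assumption \ref{a:var}.1. As shown above, Assumption \ref{a:many}.2 holds under normal selection.

We need a finiteness lemma. It adapts Abel's elimination method for functional equations, which is classical in web geometry \citep[Section 2.1]{PP}.

\begin{lemma}\label{lem:abel}
Let $T_1,\dots,T_N$ be smooth nonvanishing vector fields on an open disc in $\R^2$, pairwise linearly independent at every point. Let $A_i$ equal $T_i^2$ plus a smooth differential operator of order at most one. Consider the tuples $(f_1,\dots,f_N)$ of continuous functions with $\sum_if_i=0$ and $A_if_i=0$ in the sense of distributions. These tuples are smooth and form a finite-dimensional space.
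\end{lemma}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. Fix $i$ and put $\Theta=\prod_{k\ne i}T_k^2$. For each $k\neq i$, $\Theta$ differs from $(\prod_{l\ne i,k}T_l^2)A_k$ by an operator of order at most $2N-3$. Hence $\Theta f_i=-\sum_{k\ne i}\Theta f_k$ is a combination, with smooth coefficients, of derivatives of the $f_k$ of order at most $2N-3$.

The principal symbols of $A_i$ and $\Theta$ are coprime binary forms of degrees $2$ and $2N-2$. Their Sylvester matrix is therefore invertible at every point. So each partial derivative of order $2N-1$ can be written as $B_1A_i+B_2\Theta+B_3$, with smooth operators $B_1,B_2,B_3$ of orders at most $2N-3$, $1$ and $2N-2$.

Let $\xi$ collect all derivatives of all the $f_k$ of order at most $2N-2$. We have shown that $\partial_l\xi=C_l\xi$ for $l=1,2$, with smooth matrices $C_l$. Initially $\xi$ lies in a local Sobolev space of negative order. The system raises that order by one each time it is applied, so $\xi$ is smooth. Along each radius, $\xi$ solves a linear ordinary differential equation. It is thus determined by its value at the center.
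\end{proof}

\begin{theorem}\label{thm:many}
In the class of structures satisfying Assumptions \ref{a:many} and \ref{a:cancel}, the numbers $J$ and $M$ are identified. Up to relabeling, so are the marginal distributions of $Y(0)$ and $Y(1)$, and hence the CATE, of every responder type.
\end{theorem}

\begin{proof}
Take two equivalent structures. Let $\cN$ and $\cN'$ be the spans of their non-responder laws. Put $\rho_{jk}=\pi'_k/\pi_j$, and define the relatively closed sets
\[
E_{jk}=\{z:\nabla\mu'_k\in\operatorname{span}\nabla\mu_j\},\qquad
E^*_{jk}=\{z:\nabla\rho_{jk}\in\operatorname{span}\nabla\mu_j\}.
\]

\emph{Step 1: local matching.}
Let $z_0$ lie on the boundary of none of these sets. Such points are dense. We claim that for each $j$ there is $k$ with $z_0\in E_{jk}\cap E^*_{jk}$.

Near $z_0$, $\mu'_k$ is a function of $\mu_j$ if $z_0\in E_{jk}$, and $\rho_{jk}$ is a function of $\mu_j$ if $z_0\in E^*_{jk}$. Restrict attention to a small disc around $z_0$ in a generic plane. On it, index gradients remain nonzero, and pairs of gradients that are independent at $z_0$ remain independent. For bounded $g$ annihilated by $\cN+\cN'$, equivalence gives
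\[
\sum_j\pi_j\,\Gamma_{j,P_j}[g]-\sum_k\pi'_k\,\Gamma'_{k,P'_k}[g]=0 .
\]
Group the terms into blocks whose indices have parallel gradients. By Assumption \ref{a:many}.1, a block contains at most one term from each structure. For a block with index $u$, let $T$ be a smooth nonvanishing field with $Tu=0$. There are two cases, in each of which $a$ is a share and $R,\bar R$ are continuous.
\begin{itemize}
\item The block is a single term, or a pair $(j,k)$ with $z_0\in E^*_{jk}$. It has the form $aR(u)$, and is annihilated by $f\mapsto aT^2(f/a)$.
\item The block is a pair with $z_0\notin E^*_{jk}$. It has the form $a\{R(u)+\rho\bar R(u)\}$, with $a=\pi_j$, $\rho=\rho_{jk}$ and $T\rho\neq0$. It is annihilated by $f\mapsto a(T\rho)\,T\{T(f/a)/T\rho\}$. The block determines $\bar R(u)=T(f/a)/T\rho$, and hence $R$.
\end{itemize}
These operators do not depend on $g$. By Lemma \ref{lem:abel}, the blocks range over a finite-dimensional space as $g$ varies.

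If the claim fails for $j$, its block determines $p\mapsto\Gamma_{j,p}[g]$ linearly on a fixed interval. These functions then span a finite-dimensional space. Since $g$ was restricted by finitely many linear conditions, the same is true for all bounded $g$. This contradicts Assumption \ref{a:many}.2.

\emph{Step 2: global matching.}
For fixed $j$, the closed sets $E_{jk}\cap E^*_{jk}$ cover a dense set, so they cover $\cZ$. They are disjoint by Assumption \ref{a:many}.1. Since $\cZ$ is connected, one of them equals $\cZ$. Distinct $j$ give distinct $k$, and by symmetry $J'=J$. Relabel so that $k=j$. Because level sets are connected, $P'_j=\phi_j(P_j)$ and $\pi_j=\lambda_j(P_j)\pi'_j$. Here $\phi_j$ is a monotone homeomorphism of $(0,1)$, and $\lambda_j$ is continuous and positive.

\emph{Step 3: removing the non-responders.}
For bounded $g$ annihilated by $\cN'$, equivalence now gives
\[
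\sum_i\delta_i\,Q_i[g]+\sum_j\pi_j\Bigl\{\Gamma_{j,P_j}[g]-\frac{\Gamma'_{j,\phi_j(P_j)}[g]}{\lambda_j(P_j)}\Bigr\}=0 .
\]
By Assumption \ref{a:cancel}, every term vanishes. Thus $\cN\subseteq\cN'$, and by symmetry $\cN=\cN'$ and $M=M'$. With $\alpha(p)=1/(1+\lambda_j(p))$, we also get
\[
\alpha(p)\,\Gamma'_{j,\phi_j(p)}-(1-\alpha(p))\,\Gamma_{j,p}\in\cN .
\]

\emph{Step 4: the endpoints.}
The space $\cN$ is finite dimensional, hence closed in total variation. By Assumption \ref{a:many}.3, each of its nonzero elements has nonzero treated and untreated parts. Let $p\to0$ along a sequence on which $\alpha(p)$ converges, to $\alpha$ say.

If $\phi_j$ is decreasing, then $\alpha\Gamma'_{j,1}-(1-\alpha)\Gamma_{j,0}$ is a nonzero element of $\cN$, so $0<\alpha<1$. For $M\le1$ this is impossible, because the measure takes both signs. For $M\ge2$, its untreated part contradicts Assumption \ref{a:many}.3.

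So $\phi_j$ is increasing, and $\alpha\Gamma'_{j,0}-(1-\alpha)\Gamma_{j,0}\in\cN$. This measure has no treated part, so it is zero. Its total mass gives $\alpha=1/2$, and thus $\Gamma'_{j,0}=\Gamma_{j,0}$. Letting $p\to1$ gives $\Gamma'_{j,1}=\Gamma_{j,1}$ in the same way.
\end{proof}

Assumption \ref{a:cancel} does not require more instruments as the number of types grows. Index all types by $s$, and write their shares as $e^{a_s(z)}/\sum_te^{a_t(z)}$.

\begin{example}[Logit shares]
Let $a_s(z)=\kappa_s+b_s^\top z$. Let responders have indices $\beta_s^\top z$, and put $\beta_s=0$ for non-responders. Assumption \ref{a:cancel} holds if $b_s-b_t\notin\operatorname{span}(\beta_s,\beta_t)$ for all $s\ne t$. With three instruments, this is true for almost all coefficients and any number of types. To verify the claim, clear the denominator in \eqref{eq:cancel} and fix $s$. For each $t\ne s$, choose $v$ orthogonal to $\beta_s$ and $\beta_t$ with $v^\top(b_s-b_t)\ne0$. The operator $\partial_v-v^\top b_t$ annihilates term $t$ and multiplies term $s$ by a nonzero constant. These operators commute, so applying their product shows that term $s$ vanishes.
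\end{example}

\begin{proposition}
Let $K\ge2$. Fix any $J$ and $M$, and any indices as in Assumption \ref{a:many}. Then Assumption \ref{a:cancel} holds for all $(a_s)$ in a countable intersection of open dense subsets of $C^\infty(\cZ)^{J+M}$.
\end{proposition}

\begin{proof}
Clear the denominator in \eqref{eq:cancel}. Any solution has smooth $R_j$. This follows from Lemma \ref{lem:abel} on small discs, after assigning a further independent vector field to each non-responder term.

Fix $z$, and choose $r$ with $\binom{r+K}{K}>M+J(r+1)$. Suppose that term $s$ of some solution is nonzero at $z$. Solve the equation for $e^{a_s}$. Its $\binom{r+K}{K}$ derivatives of order at most $r$ at $z$ are then rational functions of those of the other $e^{a_t}$ and of $M+J(r+1)$ further numbers. These numbers are the $c_i$ and the derivatives of the $R_j$ of order at most $r$ at $\mu_j(z)$. So the $r$-jet of $(e^{a_t})_t$ at $z$ lies in a fixed semialgebraic set of positive codimension. Avoiding the closure of that set, for every $s$, is an open and dense condition on $(a_t)_t$. Impose it at a countable dense set of points $z$. Every term of every solution then vanishes at those points, and hence everywhere.
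\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the responders' CATE can be recovered under full support when the share of non-responders depends on the instruments in an unknown way. Variation in that share at a fixed propensity score reveals the distribution of the non-responders, and two Wald ratios relative to it give the CATE. The MTE curve is in general only partially identified. When the share is an unknown function of the propensity score, the same is true of the CATE. The argument extends to finitely many latent types of unknown number. Our results concern identification only, and they require at least two continuous instruments. Estimating \eqref{eq:formula} involves limits at the ends of the support, and we leave its rate of convergence open.

\end{document}
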